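\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\maj}{\mathrm{Maj}}
\newcommand{\arc}{\mathrm{Arc}}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Log}{\operatorname{Log}}

\title{Majority-of-Three Is the Simplest Optimal Learner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
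\maketitle

\begin{abstract}
In the realizable PAC setting, a majority vote of three ERM classifiers is an optimal learner. Aden-Ali, H{\o}gsgaard, Larsen and Zhivotovskiy asked whether it is the simplest one. We prove that it is, when simplicity is measured by the growth function of the learner's hypothesis space. For every $d\ge 8$ we exhibit a class of VC dimension $d$ on which each learner either pays the full $\log(n/d)$ factor of ERM, or has a growth function at least as large as that of Majority-of-Three at every $m\ge 6000d$. Improving on ERM therefore requires tripling the growth exponent, and we show that the VC dimension must at least triple as well. If the growth exponent is below $4d$, the hypothesis space must even contain a copy of every finite restriction of the space used by Majority-of-Three. For exponents up to $2^{\Omega(d)}$, the same holds for one of four explicit votes of at most five ERMs, each of which is an optimal learner. We assume nothing about how the learner works. The votes are extracted from its hypothesis space using structural Ramsey theory.
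\end{abstract}

\section{Introduction}

In realizable PAC learning, a learner knows a class $\F\subseteq\{0,1\}^{\X}$ of VC dimension $d$. It sees $n$ independent points from an unknown distribution $P$, labelled by an unknown target $f^\star\in\F$, and returns a classifier $\widehat f$. Its performance is measured by $\err_P(\widehat f)=\Pr_{X\sim P}[\widehat f(X)\ne f^\star(X)]$. Empirical risk minimization (ERM) returns any member of $\F$ that fits the data. With probability $1-\delta$ its error is
\begin{equation}\label{eq:erm}
O\left(\frac dn\Log\left(\frac nd\right)+\frac1n\Log\left(\frac1\delta\right)\right),
\end{equation}
where $\Log x=\max\{2,\log_2x\}$ \cite{BEHW89}. For some classes, no \emph{proper} learner, meaning one whose output always lies in $\F$, does better \cite{DS14,BHMZ20}. The optimal error is
\begin{equation}\label{eq:opt}
\Theta\left(\frac dn+\frac1n\Log\left(\frac1\delta\right)\right).
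\end{equation}
The lower bound is classical \cite{EHKV89}. The upper bound is due to Hanneke \cite{Han16}, who extended an approach of Simon \cite{Sim15} and took a vote over polynomially many ERMs.

Optimal learners have since become steadily simpler. Larsen \cite{Lar23} showed that bagging logarithmically many ERMs suffices. Aden-Ali, H{\o}gsgaard, Larsen and Zhivotovskiy \cite{AHLZ24} studied \emph{Majority-of-Three}, which runs one ERM algorithm on three disjoint thirds of the sample and takes the majority of the results. They proved it optimal in expectation and put it forward as a candidate for the simplest optimal learner. Rawal and Zhivotovskiy \cite{RZ26} then proved that it attains \eqref{eq:opt} for every $\delta$.

This settles optimality. The case for \emph{simplest} has remained informal: one member of $\F$ is not enough, and two voters can tie. But an improper learner need not vote at all. It might break ties between two ERMs cheaply, or search a slightly enlarged class, or use classifiers that bear no visible relation to $\F$. Lower bounds for proper learners do not exclude any of these options.

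\subsection{How simple can an optimal learner be?}

We measure a learner by the capacity of the set of classifiers it uses. A \emph{hypothesis space} for a learner is a set $\G\subseteq\{0,1\}^{\X}$ that contains its output on every sample and for every outcome of its coins. The \emph{growth function} $\Pi_\G(m)$ is the largest number of labellings that $\G$ induces on $m$ points, and the \emph{growth exponent} is $\limsup_{m}\log\Pi_\G(m)/\log m$. Majority-of-Three uses the space
\[
\maj(\F)=\{\maj(f_1,f_2,f_3):f_1,f_2,f_3\in\F\}.
\]
By the Sauer--Shelah lemma,
\begin{equation}\label{eq:sauer}
\Pi_{\maj(\F)}(m)\le (em/d)^{3d}\qquad\text{for all } m\ge d.
\end{equation}

For each $d\ge8$, a single class witnesses all our results. Call a class \emph{admissible} if it has a finite domain, has VC dimension at most $d$, and contains both constant functions and the indicator of every point. Take one admissible class of each isomorphism type, place these on disjoint domains, and extend every function by zero to the countable union $\X$ of the domains. We write $\F_d$ for the resulting class. A shattered set lies inside one of the domains, so $\VC(\F_d)=d$.

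We say that $\G\subseteq\{0,1\}^\X$ is \emph{$c$-slow} if, for every $n\ge d$ and every learner with outputs in $\G$, there are a distribution $P$ and a target $f^\star\in\F_d$ such that
\begin{equation}\label{eq:slow}
\err_P(\widehat f)\ge c\,\frac dn\Log\left(\frac nd\right)\qquad\text{with probability at least }1/2.
\end{equation}
Up to the constant, a slow space offers nothing over ERM. Our first result is that Majority-of-Three has the smallest growth function among all spaces that are not slow.

\begin{theorem}\label{thm:simplest}
There is a universal constant $c>0$ such that the following holds for all $d\ge8$. If $\G$ is not $c$-slow, then
\[
\Pi_\G(m)\ \ge\ \Pi_{\maj(\F_d)}(m)\qquad\text{for every } m\ge 6000d.
\]
Moreover, $\Pi_\G(3dq)\ge(q+1)^{3d}$ for every integer $q\ge1$. In particular, both the VC dimension and the growth exponent of $\G$ are at least $3d$.
\end{theorem}

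The first inequality loses no constant factor. Together with \eqref{eq:sauer}, the theorem also gives a sharp threshold. With growth exponent $3d$ one can learn optimally, and with any smaller exponent one pays the whole logarithm in \eqref{eq:erm}.

For example, suppose a learner outputs $x\mapsto\Phi(x,h_1(x),\dots,h_\ell(x))$, where $\Phi$ is any fixed function and the $h_i$ come from classes whose VC dimensions sum to less than $3d$. Then \eqref{eq:slow} applies, however the $h_i$ are selected. Two members of $\F_d$ do not suffice even when a third classifier, from any class of VC dimension $d-1$, breaks their ties. Since slowness is a statement about every $n$, letting the space depend on $n$ does not help.

Theorem~\ref{thm:simplest} comes from a structural fact: small spaces that are not slow contain votes. Say that $\G$ \emph{contains a copy} of $\Hc\subseteq\{0,1\}^U$ if $\Hc\subseteq\{g\circ\varphi:g\in\G\}$ for some injection $\varphi:U\to\X$. For $v:\{0,1\}^k\to\{0,1\}$, let $v(\Hc)$ be the class of pointwise combinations $v(h_1,\dots,h_k)$ with $h_i\in\Hc$. We say that $\G$ \emph{supports} $v$ if it contains a copy of $v(\Hc)$ for every admissible $\Hc$. Equivalently, it contains a copy of every finite restriction of $v(\F_d)$ (see Section~\ref{sec:notation}). Finally, for a positive integer $s$, call $\G$ \emph{$s$-small} if
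\[
\Pi_\G(sdq)<(q+1)^{sd}\qquad\text{for some integer } q\ge1.
\]
This holds whenever the VC dimension or the growth exponent of $\G$ is less than $sd$.

\begin{theorem}\label{thm:unique}
There is a universal constant $c>0$ such that, for all $d\ge8$, every $4$-small space is $c$-slow or supports $\maj$.
\end{theorem}

Thus, below growth exponent $4d$, there is no alternative to Majority-of-Three. Up to renaming points, every finite part of its hypothesis space occurs inside the hypothesis space of any learner that improves on ERM.

\subsection{Larger hypothesis spaces and noisy labels}

A function $v:\{0,1\}^k\to\{0,1\}$ with $k\ge3$ is a \emph{near-unanimity function} if it returns $y$ whenever at least $k-1$ of its arguments equal $y$. Such a vote errs only where two voters err. By the pairwise bound in \cite[Proposition~2.2]{RZ26}, applying a fixed $v$ to $k$ runs of one ERM algorithm on disjoint equal parts of the sample therefore attains \eqref{eq:opt}. Four examples are
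\begin{equation}\label{eq:four}
\maj(y_1,y_2,y_3),\quad (y_1\wedge y_2)\vee(y_3\wedge y_4),\quad (y_1\vee y_2)\wedge(y_3\vee y_4),\quad \arc(y_1,\dots,y_5).
\end{equation}
Here $\arc$ equals $1$ exactly when the ones form a cyclically consecutive run of length at least two. Our next theorem shows that these four votes account for all spaces of dimension up to $2^{\Omega(d)}$.

\begin{theorem}\label{thm:basis}
For every integer $s\ge4$ there is a constant $c_s>0$ such that, whenever $s\le2^{d/2-2}$, every $s$-small space is $c_s$-slow or supports one of the four functions in \eqref{eq:four}.
\end{theorem}

In particular, a vote is also best possible when simplicity is measured by VC dimension.

\begin{corollary}\label{cor:vc}
Let $d\ge13$. The least VC dimension of a hypothesis space in which $\F_d$ can be learned at the rate \eqref{eq:opt} equals $\min_v\VC(v(\F_d))$, where $v$ ranges over \eqref{eq:four}. This number lies in $[3d,17d)$.
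\end{corollary}

We have not determined which of the four votes attains this minimum.

\begin{conjecture}
For all sufficiently large $d$, the minimum in Corollary~\ref{cor:vc} is attained by $\maj$.
\end{conjecture}

The lower bound of $3d$ persists under noise. For a distribution $Q$ on $\X\times\{0,1\}$, write $L_Q(f)=\Pr_{(X,Y)\sim Q}[f(X)\ne Y]$. If the class contains a function of loss $\tau$, the agnostic learner of Mathiasen, Qian and Zhivotovskiy \cite{MQZ26} has loss $\tau+O(\sqrt{\tau d/n}+d/n)$ at constant confidence. Hanneke, Larsen and Zhivotovskiy \cite{HLZ24} showed that proper learners lose a factor $\sqrt{\ln(1/\tau)}$ in the square-root term. We show that every $3$-small space loses it too.

\begin{theorem}\label{thm:agnostic}
There is a universal constant $c>0$ such that the following holds. Let $d\ge8$, $0<\tau\le2^{-12}$ and $n\ge d\ln(1/\tau)/\tau$. For every learner with a $3$-small hypothesis space, there are $Q$ and $f\in\F_d$ with $L_Q(f)=\tau$ such that, with probability at least $1/2$,
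\[
L_Q(\widehat f)\ge\tau+c\sqrt{\frac{\tau d\ln(1/\tau)}{n}}.
\]
\end{theorem}

\subsection{Earlier lower bounds and techniques}

The closest earlier result is the lower bound for proper learners of Bousquet, Hanneke, Moran and Zhivotovskiy \cite{BHMZ20}, which builds on Daniely and Shalev-Shwartz \cite{DS14}. It uses a \emph{hollow star}: a labelling that the class misses, although the class realizes every labelling at Hamming distance one from it. Our last step is an argument of this kind, as is the agnostic bound of \cite{HLZ24}. A hollow star is destroyed by adding one function to the hypothesis space. The main work here is to show that the functions which must be added to destroy all hollow stars contain a full vote.

Like the bound for proper learners, our results concern a worst-case class. Particular classes, such as halfspaces, have optimal proper learners \cite{BHMZ20}. Limits on the range of a learner are also known in other models. Alon, Hanneke, Holzman and Moran \cite{AHHM21} showed that learning a partial concept class can require a range of infinite VC dimension. H{\o}gsgaard, Larsen and Zou \cite{HLZ26} proved lower bounds for aggregation rules in regression.

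Two of our tools come from other areas. Near-unanimity functions, and the device of introducing one point for each pattern of votes, are standard in universal algebra and constraint satisfaction \cite{BP75,JCG97}. The Ramsey theorem we use is due to Hubi\v{c}ka and Ne\v{s}et\v{r}il \cite{HN19} and Evans, Hubi\v{c}ka and Ne\v{s}et\v{r}il \cite{EHN21}. Ramsey arguments have previously been used to make an arbitrary learner behave uniformly in lower bounds for private learning \cite{ALMM19}.

\subsection{Notation}\label{sec:notation}

We write $[K]=\{1,\dots,K\}$ and identify a vector in $\{0,1\}^K$ with the set of its ones. An \emph{interval} of $[K]$ is a set of consecutive integers. Throughout, $d\ge8$ and $\G\subseteq\{0,1\}^\X$, where $\X$ is the domain of $\F_d$.

The \emph{sum} of finitely many admissible classes is defined on the disjoint union of their domains. It consists of their members extended by zero, together with the constant $1$. A sum is admissible. Indeed, no member takes the values $(1,1,0)$ on three points of which the first two lie in different domains, so a shattered set of size at least three lies in one domain. Every finite restriction of $\F_d$ is contained in a restriction of a sum, and every admissible class is a restriction of $\F_d$. This gives the equivalence of the two descriptions of ``supports'' above.

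Admissibility is a mild condition. Adding the constants and the point indicators to a class raises its VC dimension by at most three, since none of them takes the values $(1,1,0)$. Hence $\F_d$ contains a copy of every class of VC dimension at most $d-3$ on a finite domain.

\section{Small spaces that improve on ERM contain a vote}\label{sec:votes}

In this section we derive Theorems~\ref{thm:simplest}--\ref{thm:basis} from four lemmas. For the rest of the paper, fix an integer $s$ with $4\le s\le2^{d/2-2}$. The choice $s=4$ is always allowed. Put
\[
t=\lceil\log_2(4s^2)\rceil,\qquad r=\lfloor(d-2)/t\rfloor .
\]
Since $4s^2\le2^{2s-2}$ and $4s^2\le 2^{d-2}$, we have
\begin{equation}\label{eq:params}
2^t\ge4s^2,\qquad t\le2s-2,\qquad t\le d-2,\qquad r\ge\max\{1,d/(3t)\}.
\end{equation}

We will consider votes among $K\ge s$ voters that are defined only on simple voting patterns. Let $\T=\T_K$ be the family of subsets of $[K]$ that are unions of at most $s$ intervals, including the empty set. A \emph{rule} is a function $w:\T\to\{0,1\}$.

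For a class $\Hc\subseteq\{0,1\}^U$ and a tuple $\mathbf h=(h_1,\dots,h_K)\in\Hc^K$, set $T_{\mathbf h}(u)=\{i:h_i(u)=1\}$. Call $\mathbf h$ \emph{legal} if $T_{\mathbf h}(u)\in\T$ for all $u\in U$, and define
\[
w(\Hc)=\{u\mapsto w(T_{\mathbf h}(u)):\mathbf h\in\Hc^K\text{ is legal}\}.
\]
As before, $\G$ \emph{supports} $w$ if it contains a copy of $w(\Hc)$ for every admissible $\Hc$.

A \emph{fault} of $w$ is a set $\{i\}$ with $w(\{i\})=1$, or a set $[K]\setminus\{i\}$ with $w([K]\setminus\{i\})=0$. At a fault, the rule sides with a lone dissenter. A voter $i$ is \emph{pivotal} for $w$ if $w$ takes different values on two members of $\T$ that differ only in $i$.

The first lemma connects learning to rules. The other three are combinatorial.

\begin{lemma}\label{lem:faults}
There is a constant $c_s>0$, depending only on $s$, with the following property. If, for every $K\ge s$, every rule supported by $\G$ has a fault, then $\G$ is $c_s$-slow.
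\end{lemma}

\begin{lemma}\label{lem:pivots}
Let $1\le k\le s$. If $\G$ supports a rule with at least $k$ pivotal voters, then $\G$ is not $k$-small.
\end{lemma}

\begin{lemma}\label{lem:junta}
Let $w$ be a rule.
\begin{enumerate}
\item[(a)] If $w$ has at most two pivotal voters, then it has at least two faults.
\item[(b)] If $w$ has fewer than $s$ pivotal voters and no faults, then every space that supports $w$ supports a near-unanimity function with fewer than $s$ arguments.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:four}
A space that supports a near-unanimity function supports one of the functions in \eqref{eq:four}.
\end{lemma}

We first show how the theorems follow.

\begin{proof}[Proof of Theorems~\ref{thm:unique} and~\ref{thm:basis}]
Suppose $\G$ is $s$-small and not $c_s$-slow. By Lemma~\ref{lem:faults}, it supports a rule $w$ with no faults. By Lemma~\ref{lem:pivots}, $w$ has fewer than $s$ pivotal voters. By Lemma~\ref{lem:junta}(b), $\G$ supports a near-unanimity function with fewer than $s$ arguments. For $s=4$ the only such function is $\maj$, which proves Theorem~\ref{thm:unique} with $c=c_4$. For general $s$, Lemma~\ref{lem:four} gives Theorem~\ref{thm:basis}.
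\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simplest}]
Take $s=4$ and $c=c_4$, and suppose $\G$ is not $c$-slow. By Lemma~\ref{lem:faults}, it supports a rule with no faults. This rule has at least three pivotal voters by Lemma~\ref{lem:junta}(a). Hence $\G$ is not $3$-small by Lemma~\ref{lem:pivots}, that is, $\Pi_\G(3dq)\ge(q+1)^{3d}$ for all $q\ge 1$. Taking $q=1$ and $q\to\infty$ gives the bounds on the VC dimension and the growth exponent.

It remains to compare growth functions. If $\G$ is $4$-small, it supports $\maj$ by Theorem~\ref{thm:unique}. It then contains a copy of every finite restriction of $\maj(\F_d)$, so the comparison holds for every $m$. If $\G$ is not $4$-small, let $m\ge6000d$ and $q=\lfloor m/(4d)\rfloor$. Since $6000>4^4e^3$, inequality \eqref{eq:sauer} gives
\[
\Pi_\G(m)\ge\Pi_\G(4dq)\ge(q+1)^{4d}\ge\left(\frac m{4d}\right)^{4d}\ge\left(\frac{em}d\right)^{3d}\ge\Pi_{\maj(\F_d)}(m).\qedhere
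\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vc}]
Each of the four spaces $v(\F_d)$ belongs to an optimal learner, and so has VC dimension at least $3d$ by Theorem~\ref{thm:simplest}. Since $(17e)^3<2^{17}$, inequality \eqref{eq:sauer} gives $\VC(\maj(\F_d))<17d$. Now let $\G$ be the hypothesis space of any optimal learner. If $\VC(\G)\ge17d$, there is nothing to prove. Otherwise $\G$ is $17$-small, and $17\le2^{d/2-2}$ because $d\ge13$. By Theorem~\ref{thm:basis}, $\G$ supports one of the four functions $v$, so $\VC(\G)\ge\VC(v(\F_d))$.
\end{proof}

The proof of Lemma~\ref{lem:faults} occupies Sections~\ref{sec:ramsey} and~\ref{sec:error}. Lemma~\ref{lem:four} is proved in Appendix~\ref{app:four}. We prove the remaining two lemmas now.

\begin{proof}[Proof of Lemma~\ref{lem:pivots}]
The idea is to let each pivotal voter decide the outcome on its own part of the domain.

Fix $q\ge1$ and let $U=[d]\times[q]$. Let $\Hc_0\subseteq\{0,1\}^U$ consist of the point indicators and the $(q+1)^d$ functions $(a,b)\mapsto\one\{b\le\theta_a\}$, where $\theta\in\{0,\dots,q\}^d$. Any $d+1$ points include two points $(a,b)$ and $(a,b')$ with $b<b'$. No member of $\Hc_0$ is $0$ at $(a,b)$ and $1$ at the other $d$ points. So $\Hc_0$ is admissible.

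Let $i_1,\dots,i_k$ be distinct pivotal voters of a supported rule $w$. For each $j$, choose a set $T_j$ with $i_j\notin T_j$ such that $T_j$ and $T_j\cup\{i_j\}$ lie in $\T$ and receive different values under $w$. We work on $[k]\times U$ and call $\{j\}\times U$ row $j$. Given $g_1,\dots,g_k\in\Hc_0$, define for $i\in[K]$
\[
h_i(j,u)=\begin{cases}g_j(u)&\text{if } i=i_j,\\ \one\{i\in T_j\}&\text{otherwise.}\end{cases}
\]
Let $\Hc$ consist of all functions $h_i$ obtained in this way, the constants, and the point indicators.

The set $T_{\mathbf h}(j,u)$ is $T_j$ or $T_j\cup\{i_j\}$, according to the value of $g_j(u)$. Hence $\mathbf h$ is legal, and the function $(j,u)\mapsto w(T_{\mathbf h}(j,u))$ determines $g_1,\dots,g_k$. So $w(\Hc)$ has at least $(q+1)^{kd}$ members on a domain of size $kdq$. It suffices to show that $\Hc$ is admissible, since $\G$ then contains a copy of $w(\Hc)$.

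Suppose $\Hc$ shatters a set $W$ of size $d+1$. The restriction of $\Hc$ to a row is contained in $\Hc_0$, so $W$ meets at least two rows. Suppose row $j$ contains three points of $W$. The only members of $\Hc$ with values $(1,1,0)$ on these points are of the form $h_{i_j}$. These all agree outside row $j$, which contradicts shattering. So each row contains at most two points of $W$.

Choose $m=t+2$ points of $W$, and note that $m\le 2s$ by \eqref{eq:params}. As $i$ runs through $[K]$, each value $\one\{i\in T_j\}$ changes at most $2s$ times. The functions $h_i$ with $i\notin\{i_1,\dots,i_k\}$ therefore induce at most $2sm+1$ labellings of the $m$ points. For each $j$, the functions $h_{i_j}$ induce at most four. The constants and point indicators induce at most $m+2$. The total is at most $4s^2+6s+3<16s^2\le2^m$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:junta}]
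Let $J\subseteq[K]$ be any set of fewer than $s$ voters that contains all pivotal ones. Every subset of $J$ lies in $\T$. We claim that for all $i\in[K]$,
\begin{equation}\label{eq:junta}
w(\{i\})=w(J\cap\{i\})\qquad\text{and}\qquad w([K]\setminus\{i\})=w(J\setminus\{i\}).
\end{equation}
Put $A=J\cap\{i\}$. Voters outside $J$ are not pivotal, which gives the first identity and also $w([K]\setminus\{i\})=w([K]\setminus A)$. For $a=0,\dots,K$, consider the set $(J\cup\{a+1,\dots,K\})\setminus A$. It is a union of at most $|J|+1\le s$ intervals. Consecutive sets in this sequence are equal or differ in one voter outside $J$. So $w$ is constant along the sequence, which runs from $[K]\setminus A$ to $J\setminus\{i\}$. This proves \eqref{eq:junta}.

For (a), choose $J=\{i,j\}$ of size two. Then $w(\{i\})=w([K]\setminus\{j\})$ and $w(\{j\})=w([K]\setminus\{i\})$. In each equality one of the two sets is a fault, and the four sets are distinct.

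For (b), let $v$ be the restriction of $w$ to subsets of $J$. There is a voter outside $J$, and applying \eqref{eq:junta} to it gives $v(\emptyset)=0$ and $v(J)=1$. Applying \eqref{eq:junta} to $i\in J$ gives $v(\{i\})=0$ and $v(J\setminus\{i\})=1$. These conditions are inconsistent if $|J|\le2$. So $|J|\ge3$ and $v$ is a near-unanimity function. If $\Hc$ is admissible, every tuple with $h_i=0$ for all $i\notin J$ is legal. Thus $v(\Hc)\subseteq w(\Hc)$.
\end{proof}

\section{Forcing hypotheses to follow supported rules}\label{sec:ramsey}

Suppose we have $K$ members of $\F_d$ and, for each $T\in\T$, a point at which exactly the members indexed by $T$ equal $1$. Reading any classifier $g$ on these points gives a rule. The main step of the paper is to find such points on which every $g\in\G$ almost always gives a rule that $\G$ supports.

\begin{proposition}\label{prop:key}
Fix a space $\G$, an integer $K\ge s$ and $\eta\in(0,1)$. There are $M\ge1$ and distinct points $x(b,p,T)\in\X$, indexed by $(b,p,T)\in[r]\times[M]\times\T$, with the following properties.
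\begin{enumerate}
\item[(i)] For each $z\in[K]^r$ there is $f_z\in\F_d$ with $f_z(x(b,p,T))=\one\{z_b\in T\}$ for all $b,p,T$.
\item[(ii)] For each $g\in\G$ and $b\in[r]$, the rule $T\mapsto g(x(b,p,T))$ is supported by $\G$ for at least $(1-\eta)M$ values of $p$.
\end{enumerate}
\end{proposition}

Here is an overview of the proof. If $\G$ does not support $w$, then for a suitable admissible $\Hc$ it misses some member of $w(\Hc)$ on every tuple of distinct points. We would like to arrange tuples on which any hypothesis that follows $w$ produces exactly the missing member. The difficulty is that the missing member depends on the tuple, and $\G$ is chosen after the class. We therefore prepare tuples for all possible missing members, and glue together many copies of the whole configuration. Ramsey's theorem for structures gives a copy in which all tuples miss the same member. The gluing has to be sparse enough that it does not increase the VC dimension at all.

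We need two lemmas. The first is a routine greedy construction, proved in Appendix~\ref{app:sparse}.

\begin{lemma}\label{lem:sparse}
Let $\Lambda$ be a finite nonempty set, $D\ge3$ and $\alpha\in(0,1)$. There are $M\ge1$ and a family of $D$-element subsets of $[M]$, each carrying a label from $\Lambda$, such that any two members share at most one element, and every $R\subseteq[M]$ with $|R|\ge\alpha M$ contains a member with each label.
\end{lemma}

\begin{lemma}\label{lem:glue}
Let $B$ be a finite linearly ordered set with a nonempty family of $D$-element subsets, called edges, where $D\ge3$ and any two edges share at most one point. For every $N\ge1$ there are a finite linearly ordered set $Y$ and a family $\I$ of increasing injections $B\to Y$ with the following properties. Call the sets $\iota(E)$, for $\iota\in\I$ and $E$ an edge, \emph{lines}.
\begin{enumerate}
\item[(a)] If $\iota\in\I$ and $\iota(B)$ contains two points of a line, then that line equals $\iota(E)$ for some edge $E$. In particular, distinct lines share at most one point.
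\item[(b)] Three points that are not on a common line lie in $\iota(B)$ for at most one $\iota\in\I$.
\item[(c)] For every colouring of the lines with $N$ colours, there is $\iota\in\I$ for which all the lines $\iota(E)$ have the same colour.
\end{enumerate}
\end{lemma}

We prove the proposition first and return to Lemma~\ref{lem:glue} afterwards.

\begin{proof}[Proof of Proposition~\ref{prop:key}]
For each unsupported rule $w$, choose an admissible class $\Hc_w$ such that $\G$ contains no copy of $w(\Hc_w)$. Let $\Hc$ be the sum of these finitely many classes and the full cube on three points. Identify its domain with $[D]$, so that $D\ge3$. Extending a legal tuple by zero keeps it legal, because $\emptyset\in\T$. Hence the restriction of $w(\Hc)$ to the domain of $\Hc_w$ contains $w(\Hc_w)$, and so
\begin{equation}\label{eq:nocopy}
\G\text{ contains no copy of }w(\Hc),\quad\text{for every unsupported rule }w.
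\end{equation}

\emph{The construction.} Let $\Lambda$ be the set of legal tuples in $\Hc^K$. Apply Lemma~\ref{lem:sparse} with $\alpha=\eta2^{-|\T|}$ to obtain $M$ and a labelled family. Order $B=[r]\times[M]\times\T$ lexicographically, using any order on $\T$. For each $b\in[r]$ and each member $\{p_1<\dots<p_D\}$ of the family, with label $\mathbf h$, declare
\begin{equation}\label{eq:edge}
\{(b,p_u,T_{\mathbf h}(u)):u\in[D]\}
\end{equation}
to be an edge. Its $u$-th smallest point is the one indexed by $u$. Any two edges share at most one point.

Let a \emph{colour} be a list $(\pi_w)_w$ with one entry $\pi_w\in w(\Hc)$ for each unsupported rule $w$. There are finitely many colours. Apply Lemma~\ref{lem:glue} with this number of colours to obtain $Y$ and $\I$.

For $\iota\in\I$ and $z\in[K]^r$, define $f_{\iota,z}:Y\to\{0,1\}$ by
\[
f_{\iota,z}(\iota(b,p,T))=\one\{z_b\in T\},\qquad f_{\iota,z}=0\ \text{ outside }\iota(B).
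\]
Let $\mathcal C$ consist of these functions, the constants, and the point indicators on $Y$.

\emph{The class $\mathcal C$ is admissible.} We first show that every member of $\mathcal C$, read along a line in increasing order, gives a member of $\Hc$. This is clear for constants and point indicators, and for $f_{\iota,z}$ when $\iota(B)$ meets the line in at most one point. In the remaining case, Lemma~\ref{lem:glue}(a) says that the line is the image under $\iota$ of an edge \eqref{eq:edge}. The value of $f_{\iota,z}$ at its $u$-th point is then $\one\{z_b\in T_{\mathbf h}(u)\}=h_{z_b}(u)$, and $h_{z_b}\in\Hc$.

Suppose $\mathcal C$ shatters a set $W$ of size $d+1\ge tr+3$. Since $\VC(\Hc)\le d$, the set $W$ is not contained in a line. At most one line passes through two given points, so $W$ has three points that are not on a common line. By Lemma~\ref{lem:glue}(b), there is a single $\iota$ such that every member of $\mathcal C$ equal to $1$ on these three points is the constant $1$ or one of the functions $f_{\iota,z}$. These functions must shatter a set $W'$ of $tr$ further points.

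Let $m_b$ be the number of points of $W'$ of the form $\iota(b,p,T)$, so that $\sum_b m_b\le tr$. The value of $f_{\iota,z}$ at such a point depends only on $z_b$, and it changes at most $2s$ times as $z_b$ runs through $[K]$. By the inequality of arithmetic and geometric means and \eqref{eq:params}, the number of labellings of $W'$ is at most
\[
1+\prod_{b=1}^r(2sm_b+1)\le1+(2st+1)^r\le1+(4s^2-4s+1)^r<2^{tr}.
\]
This is a contradiction, so $\mathcal C$ is admissible. By the definition of $\F_d$, we may regard $Y$ as a subset of $\X$ on which $\F_d$ restricts to $\mathcal C$.

\emph{Choosing the points.} Enumerate each line in increasing order. By \eqref{eq:nocopy}, for each unsupported $w$ there is $\pi_w\in w(\Hc)$ that no member of $\G$ produces on this line. Give the line such a colour $(\pi_w)_w$. By Lemma~\ref{lem:glue}(c), there is $\iota\in\I$ whose lines $\iota(E)$ all receive the same colour, which we again write as $(\pi_w)_w$. Set $x(b,p,T)=\iota(b,p,T)$. The functions $f_{\iota,z}$ give (i).

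Suppose (ii) fails for some $g\in\G$ and $b\in[r]$. There are only $2^{|\T|}$ rules. So there are an unsupported rule $w$ and a set $R\subseteq[M]$ with $|R|\ge\alpha M$ such that
\[
g(x(b,p,T))=w(T)\qquad\text{for all }p\in R\text{ and }T\in\T.
\]
Since $\pi_w\in w(\Hc)$, there is a legal tuple $\mathbf h$ with $\pi_w(u)=w(T_{\mathbf h}(u))$ for all $u$. By Lemma~\ref{lem:sparse}, $R$ contains a member $\{p_1<\dots<p_D\}$ of the family with label $\mathbf h$. Consider the image under $\iota$ of the corresponding edge \eqref{eq:edge}. At the $u$-th point of this line,
\[
g(x(b,p_u,T_{\mathbf h}(u)))=w(T_{\mathbf h}(u))=\pi_w(u).
\]
Thus $g$ produces $\pi_w$ on a line whose colour says that no member of $\G$ does. This contradiction proves (ii).
\end{proof}

To prove Lemma~\ref{lem:glue} we use the following theorem. An \emph{ordered structure} is a finite linearly ordered set equipped with partial functions from tuples of its elements to its elements, one for each symbol in a fixed finite list with prescribed arities. An \emph{embedding} is an increasing injection $\iota$ with the following property: each function $\phi$ is defined at $(x_1,\dots,x_a)$ if and only if it is defined at $(\iota x_1,\dots,\iota x_a)$, and in that case $\phi(\iota x_1,\dots,\iota x_a)=\iota\,\phi(x_1,\dots,x_a)$. A \emph{copy} of a structure is its image under an embedding.

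\begin{theorem}[\cite{HN19}; {\cite[Theorem~1.3]{EHN21}}]\label{thm:ramsey}
For all ordered structures $\mathbf A,\mathbf B$ and every $N\ge1$, there is an ordered structure $\mathbf C$ with the following property. For every colouring of the copies of $\mathbf A$ in $\mathbf C$ with $N$ colours, there is a copy of $\mathbf B$ in $\mathbf C$ inside which all copies of $\mathbf A$ have the same colour.
\end{theorem}

The result in \cite{EHN21} is stated for any free amalgamation class. We use it only for the class of all finite structures in the given language.

\begin{proof}[Proof of Lemma~\ref{lem:glue}]
We turn $B$ into an ordered structure $\mathbf B$ using two kinds of partial functions.
\begin{itemize}
\item For $u\in[D]$, the function $\phi_u(x,y)$ is defined when $x\ne y$ lie in a common edge. It returns the $u$-th smallest point of that edge, which is unique.
\item For $z\in B$, the function $\psi_z(x,y,y')$ is defined when $x,y,y'$ are distinct and do not lie in a common edge. It returns $z$.
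\end{itemize}
Each edge is closed under the $\phi_u$, and no $\psi_z$ is defined on a triple inside it. So all edges are copies of one ordered structure $\mathbf A$. Take $\mathbf C$ from Theorem~\ref{thm:ramsey}, let $Y$ be its underlying set, and let $\I$ be the set of all embeddings of $\mathbf B$ into $\mathbf C$.

Lines are copies of $\mathbf A$. Extending a colouring of the lines arbitrarily to all copies of $\mathbf A$ gives (c).

For (a), let $x\ne y$ be points of a line that lie in $\iota(B)$. The values $\phi_u(x,y)$ are defined in $\mathbf C$ and enumerate the line. Since $\iota$ is an embedding, the $\phi_u$ are defined at the preimages of $x$ and $y$. These preimages therefore lie in an edge $E$, and the same values $\phi_u(x,y)$ enumerate $\iota(E)$.

For (b), let $x,y,y'\in\iota(B)$ be three points not on a common line. Their preimages are not in a common edge, so $\iota(z)=\psi_z(x,y,y')$ for every $z\in B$, where the right side is evaluated in $\mathbf C$. This determines $\iota$.
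\end{proof}

\section{From faults to error}\label{sec:error}

We now prove Lemma~\ref{lem:faults} and Theorem~\ref{thm:agnostic}. A hypothesis with many faults has to side with some lone dissenter. It avoids extra loss only if it picks a dissenter whose points have reduced probability, and the sample is too small to identify one. The next lemma makes this precise, with or without noise.

\begin{lemma}\label{lem:guess}
Let $K\ge\max\{2^{10},s\}$, and let $x(b,p,T)$ be distinct points satisfying property (i) of Proposition~\ref{prop:key}. Let $\sigma>0$. Suppose that for each $g\in\G$ and $b\in[r]$, the $M$ rules $T\mapsto g(x(b,p,T))$ have at least $2\sigma M$ faults in total. Let $\tau\ge0$ and $\Delta>0$ satisfy
\begin{equation}\label{eq:conditions}
K(\tau+\Delta)\le\frac12\qquad\text{and}\qquad\frac{n\Delta^2}{\tau+\Delta}\le\frac{r\ln K}{20}.
\end{equation}
Then for every learner with outputs in $\G$ there are $Q$ and $f\in\F_d$ with $L_Q(f)=\tau$ such that, on a sample from $Q^n$, we have $L_Q(\widehat f)\ge\sigma(\tau+\Delta/4)$ with probability at least $1/2$.
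\end{lemma}

Both results follow by choosing the parameters.

\begin{proof}[Proof of Lemma~\ref{lem:faults}]
Fix $n\ge d$ and put
\[
K_0=\max\{2^{10},s\},\qquad K=K_0\left\lceil\sqrt{n/d}\,\right\rceil,\qquad \tau=0,\qquad\Delta=\frac{r\ln K}{8K_0^2\,n}.
\]
Since $r\le d$ and $K\ln K\le K^2\le4K_0^2n/d$, the conditions \eqref{eq:conditions} hold. Apply Proposition~\ref{prop:key} with $\eta=1/2$. Every supported rule has a fault, so Lemma~\ref{lem:guess} applies with $\sigma=1/4$. As $\tau=0$, the resulting distribution is realizable with target $f$. The learner's error is at least $\Delta/16$ with probability at least $1/2$. Finally, $r\ge d/(3t)$ and $\ln K\ge\frac13\Log(n/d)$, so $\Delta/16\ge c_s(d/n)\Log(n/d)$ for a constant $c_s>0$ depending only on $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agnostic}]
Take $s=4$, so that $t=6$ and $r\ge d/18$. Put
\[
K=\left\lfloor\frac1{4\tau}\right\rfloor\ge2^{10},\qquad\Delta=\sqrt{\frac{\tau r\ln K}{20n}}.
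\]
The assumption on $n$ gives $\Delta\le\tau$, and \eqref{eq:conditions} follows. Since $\G$ is $3$-small, Lemmas~\ref{lem:pivots} and~\ref{lem:junta}(a) show that every supported rule has at least two faults. Apply Proposition~\ref{prop:key} with $\eta=\Delta/(16\tau)$, and then Lemma~\ref{lem:guess} with $\sigma=1-\eta$. With probability at least $1/2$,
\[
L_Q(\widehat f)\ge(1-\eta)(\tau+\Delta/4)\ge\tau+\Delta/4-2\tau\eta=\tau+\Delta/8.
\]
Since $\ln K\ge\frac12\ln(1/\tau)$, this is the claimed bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:guess}]
For $b\in[r]$ and $i\in[K]$, let \emph{cell} $(b,i)$ consist of the $2M$ labelled points
\[
\bigl(x(b,p,\{i\}),\,0\bigr)\quad\text{and}\quad\bigl(x(b,p,[K]\setminus\{i\}),\,1\bigr),\qquad p\in[M].
\]
For $z\in[K]^r$, let $Q_z$ give mass $\tau/r$ to each cell $(b,z_b)$ and mass $(\tau+\Delta)/r$ to every other cell, spread uniformly within cells. The remaining mass goes to $(x(1,1,\emptyset),0)$. The function $f_z$ is wrong on all points of the cells $(b,z_b)$ and right on all the other labelled points just listed. So $L_{Q_z}(f_z)=\tau$.

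Given the learner's output $\widehat f\in\G$, let $a(b,i)$ be the fraction of cell $(b,i)$ that it misclassifies, and let $a(b)=\sum_i a(b,i)$. Misclassified points in the cells correspond exactly to faults, so $a(b)\ge\sigma$. Let $\widehat z_b$ be the least maximizer of $a(b,\cdot)$. We always have $a(b,z_b)\le a(b)$, and $a(b,z_b)\le a(b)/2$ when $\widehat z_b\ne z_b$. Therefore
\begin{equation}\label{eq:decode}
L_{Q_z}(\widehat f)\ \ge\ \frac1r\sum_{b=1}^r\bigl((\tau+\Delta)\,a(b)-\Delta\,a(b,z_b)\bigr)\ \ge\ \sigma\left(\tau+\frac{\Delta}{2r}\,|\{b:\widehat z_b\ne z_b\}|\right).
\end{equation}

Draw $z$ uniformly from $[K]^r$ and draw the sample from $Q_z^n$. Let $\mathcal E$ be the event that $\widehat z_b=z_b$ for at least $r/2$ values of $b$. By \eqref{eq:decode} and averaging over $z$, it suffices to show that $\Pr[\mathcal E]\le1/2$. We use Fano's method.

Let $Q_0$ give mass $(\tau+\Delta)/r$ to every cell and the remaining mass to $(x(1,1,\emptyset),0)$. Bounding relative entropy by the $\chi^2$-divergence and using \eqref{eq:conditions}, we get
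\[
\mathrm{KL}(Q_z^n\,\|\,Q_0^n)\le n\left(\frac{\Delta^2}{\tau+\Delta}+\frac{\Delta^2}{1-K(\tau+\Delta)}\right)\le\frac{2n\Delta^2}{\tau+\Delta}\le\frac{r\ln K}{10}.
\]
If the sample were drawn from $Q_0^n$ instead, $\widehat z$ would be independent of $z$. The event $\mathcal E$ would then have probability at most $2^rK^{-r/2}\le K^{-2r/5}$. The relative entropy between Bernoulli distributions with means $\beta$ and $\beta_0$ is at least $\beta\ln(1/\beta_0)-\ln2$. So the data processing inequality gives
\[
\Pr[\mathcal E]\cdot\frac{2r\ln K}5\ \le\ \frac{r\ln K}{10}+\ln2\ \le\ \frac{r\ln K}5 .
\]
Hence $\Pr[\mathcal E]\le1/2$.
\end{proof}

\appendix

\section{Omitted proof from Section~\ref{sec:votes}}\label{app:four}

\begin{proof}[Proof of Lemma~\ref{lem:four}]
Call $v'$ a \emph{minor} of $v$ if it is obtained by permuting arguments, identifying arguments, or fixing arguments to constants. Admissible classes contain the constant functions, so $v'(\Hc)\subseteq v(\Hc)$. A space that supports $v$ therefore supports all its minors. It suffices to show that a near-unanimity function $v$ of $k$ arguments, with no near-unanimity minor of fewer arguments, appears in \eqref{eq:four} up to a permutation of its arguments.

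If $k=3$, then $v=\maj$. Let $k\ge4$. We claim that
\begin{equation}\label{eq:even}
v(A)=v([k]\setminus A)\qquad\text{whenever }2\le|A|\le k-2.
\end{equation}
Otherwise we may assume $v(A)=0$ and $v([k]\setminus A)=1$. Identifying the arguments in $A$ then gives a near-unanimity function of $k-|A|+1$ arguments, and $3\le k-|A|+1<k$. This proves \eqref{eq:even}. Colour each pair $A\subseteq[k]$ by $v(A)$.

Suppose $k=4$. By \eqref{eq:even}, the pairs of colour $1$ form a union of perfect matchings. If there are none, fixing one argument to $1$ gives $\maj$. If there are three, fixing one argument to $0$ gives $\maj$. Both cases contradict the choice of $v$. With one matching, $v$ is the second function in \eqref{eq:four}. With two, it is the third.

Suppose $k\ge5$. We show that there is no monochromatic triangle. Assume $\{1,2,3\}$ is one. Replacing $v$ by its dual $A\mapsto1-v([k]\setminus A)$ preserves our assumptions and, by \eqref{eq:even}, swaps the two colours. So we may assume that the triangle has colour $1$.

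If $v(\{1,2,3\})=1$, fixing all other arguments to $0$ gives $\maj$. Otherwise put $R=\{4,\dots,k\}$. By \eqref{eq:even},
\[
v(R)=0,\qquad v(\{2\}\cup R)=v(\{1,3\})=1,\qquad v(\{3\}\cup R)=v(\{1,2\})=1.
\]
Also $v(\{2,3\})=v(\{2,3\}\cup R)=1$ and $v(\emptyset)=v(\{2\})=v(\{3\})=0$. So fixing the first argument to $0$ and identifying the arguments in $R$ gives $\maj$. In both cases we have a contradiction.

Every two-colouring of the pairs of six points has a monochromatic triangle, so $k=5$. On five points, a colouring with no monochromatic triangle has a five-cycle in each colour. Number the arguments along the cycle of colour $1$. By \eqref{eq:even}, a triple has value $1$ exactly when it is cyclically consecutive. Hence $v=\arc$.
\end{proof}

\section{Omitted proof from Section~\ref{sec:ramsey}}\label{app:sparse}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Put $\theta=(\alpha/2)^D$. Choose $M\ge2D/\alpha$ so large that
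\[
|\Lambda|\left\lceil\frac{2M}\theta\right\rceil\frac{D^4}{M^2}\le\frac\theta2 .
\]
Call $R\subseteq[M]$ \emph{large} if $|R|\ge\alpha M$. We treat the labels one at a time, adding at most $\lceil2M/\theta\rceil$ sets with each label.

A uniformly random $D$-element subset of $[M]$ lies inside a given large set with probability at least $((\alpha M-D)/M)^D\ge\theta$. It shares at least two elements with a given $D$-element set with probability at most $D^4/M^2$. So at every stage, with probability at least $\theta/2$, it lies inside the given large set and shares at most one element with each set chosen so far.

By averaging, we can add a set that shares at most one element with each earlier set and lies inside at least a $\theta/2$ fraction of the large sets that still lack the current label. After $\lceil2M/\theta\rceil$ such steps, the number of large sets lacking this label is at most $2^M(1-\theta/2)^{2M/\theta}\le(2/e)^M<1$.
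\end{proof}

\end{document}
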